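# Learning Diagnostic Testing Policies with Arbitrarily Many Tests: The Horizon Is the Number of Abnormal Results

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing policies are usually learned from records in which physicians skipped tests because of earlier results. Importance weighting corrects this informative missingness, but the weights grow exponentially with the number of tests that a policy orders. We show that the difficulty of the problem is governed instead by the *rank* $r$ of the policy, the largest number of abnormal results on any of its pathways. Suppose that each test is ordered with conditional probability at least $p$, and put $\lambda=(1-p)/p$. For $n$ records, $2^D$ candidate policies and an ordering model with error $\eta$, we prove that the minimax regret over any number of tests is

$$\inf_{0\le\sigma<1,\ \sigma\le\lambda}\Big(\sqrt{D/n}+\eta\Big)^{\sigma/\lambda}\Big(\frac{1+\sigma}{1-\sigma}\Big)^{r},$$

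up to a factor of order $(r+\log n)^2$. No model for the patients is assumed, and no complete record is needed. For large $r$, learning has a sharp threshold at $n/D=e^{4\lambda r}$. The upper bound is attained by replaying each policy on the records while deliberately ignoring some abnormal results, and then solving a linear program.

## 1. Introduction

Many diagnostic protocols are long, yet only a few findings ever change their course. A rule-out cascade continues until the first positive result. A criteria-based diagnosis is made once $r$ of $M$ findings are present. Choosing among such protocols means weighing accuracy against cost, usually from records of patients who followed none of them.

Liu, Zhou and Cai (manuscript) formalize this task as the *sequential lab test problem*. Tests come in a fixed order, any test may be skipped, and each recorded decision may depend on earlier results. Their algorithm, COST-Q, combines backward Q-learning with importance weights. For two tests, they obtain regret $o_p(n^{-1/4})$ when the component regressions converge at that rate. Zhou et al. (2026) give a doubly robust version with oracle inequalities, again for two tests. Both papers note that backward induction extends to any number $M$ of tests.

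The obstacle to this extension is statistical. If each test is ordered with probability $p$, a pathway through all $M$ tests is recorded for a fraction $p^M$ of patients. With $p=1/2$ and thirty tests, this is about one patient in a billion. For sequences of treatments, exponential dependence on the horizon is unavoidable in general (Jiang and Li, 2016). A test, however, leaves the patient unchanged. We ask how many records are then really needed.

Two lines of work bear on this question. The first uses the absence of a direct effect of testing to improve efficiency and weaken positivity requirements (Liu et al., 2021; von Kleist et al., 2023). It does not determine the minimax regret. The second studies independent erasures. In lossy population recovery (Dvir et al., 2012; Moitra and Saks, 2013), the probability of one binary string can be estimated at a dimension-free rate. Its exponent changes at $p=1/2$ (Polyanskiy et al., 2017; De et al., 2017). Applied leaf by leaf, these bounds grow with the size of a decision tree, which at rank $r$ can be of order $M^r$ or infinite. Jana et al. (2020) treat thinned counts, and show that the $r$-th probability has a polynomial rate when $r=o(\log n)$, whereas probabilities of logarithmic index need not. Recent papers cover logistic regression (Choudhury et al., 2026) and halfspaces (Kou et al., 2027).

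We determine the minimax regret for classes of adaptive policies of rank $r$ under informative missingness. The answer is a single formula in the sample size, the rank, the size of the class, the overlap and the error of the ordering model. The number of tests does not appear in it. The main new step is an identity that reduces every such policy to the same one-dimensional inverse problem. It holds even when abnormal results are continuous and determine which tests come next.

Our analysis of that inverse problem builds on the second line of work. Minimum-distance fitting, the combination of the three-lines theorem with Cauchy's estimate, and the Laguerre functions used in the lower bound come from Polyanskiy et al. (2017) and Jana et al. (2020). The latter also point out the transition in the Laguerre coefficients that underlies our threshold. Here the first $r-1$ equations of the inverse problem are unavailable, and the bounds must match in the exponent jointly in $r$ and $n$.

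Section 2 sets up the problem, Section 3 describes the method, Section 4 states the results, and Section 5 discusses their scope. All proofs are in Supplement A.

## 2. Problem Setup

A patient is a vector $Z=(Y,X_0,X_1,\dots,X_M)$ with an arbitrary law. The outcome $Y$ and the baseline information $X_0$ are always recorded. The result $X_j$ of test $j$ is recorded when $S_j=1$. The history before test $j$ is

$$H_j=(X_0,S_1,S_1X_1,\dots,S_{j-1},S_{j-1}X_{j-1}),$$

and $\pi_j(H_j)=\mathbb P(S_j=1\mid H_j)$. We observe $n$ independent copies of the record $(Y,H_{M+1})$. Assumptions 1–3 are the $M$-test forms of conditions used by Liu, Zhou and Cai.

**Assumption 1 (Independence)** *For each $j$, $S_j\perp(Y,X_j,\dots,X_M)\mid H_j$.*

**Assumption 2 (Positivity)** *There is a known $p\in(0,1)$ with $\pi_j\ge p$ for all $j$.*

By induction on $j$, the law of $(H_j,Y,X_j,\dots,X_M)$ is determined by $\pi$ and the law of $Z$. We may therefore take $\mathbb P(S_j=1\mid Z,S_1,\dots,S_{j-1})=\pi_j(H_j)$ without changing the law of a record.

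The learner is given an ordering model $\widehat\pi$ with $\widehat\pi_j\ge p$, fitted on separate data. We say that $\widehat\pi$ has *error at most $\eta$* if the laws of $(Z,S)$ under $\pi$ and $\widehat\pi$ are within $\eta$ in total variation. By Pinsker's inequality, $2\eta^2$ can be taken to be the excess cross-entropy of $\widehat\pi$, summed over the tests. Known propensities correspond to $\eta=0$.

A *policy* $d$ assigns a decision tree to each value of $X_0$. Each internal node $v$ orders a test, and test indices increase along every path. The node also has a *reference set* $\mathcal N_v$.

- All results in $\mathcal N_v$ lead to one child, the *reference child*.
- A result outside $\mathcal N_v$ is *abnormal*. It leads to another child, which may depend on its exact value.

Each leaf carries a prediction $m$. Its combined loss is $Err=L(Y,m)+\sum_jc_j$, where the sum runs over the costs of the tests on its path. All maps are assumed measurable. The value $V(d)$ is the expected combined loss of $d$.

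**Assumption 3 (Boundedness)** *At every leaf, $0\le Err\le1$.*

A policy has **rank at most $r$** if every path contains at most $r$ abnormal results. A rule-out cascade has rank one, and an "$r$ of $M$" rule has rank at most $r$, for every $M$. Any policy can be written with rank at most $M$ by using singleton reference sets.

Reference sets need not be clinical normal ranges. For a finite tree, the best choice of reference children gives the rank of Ehrenfeucht and Haussler (1989); see Cornelissen et al. (2022). Choosing the child with the most leaves shows that this rank is at most $\log_2$ of the number of leaves.

Let $\mathscr C$ be a class of at most $2^D$ policies of rank at most $r$, where $D$ and $r$ are positive integers. The *minimax regret* is

$$\mathcal R(n,D,r,\eta)=\sup\ \inf_{\widehat d}\ \sup\ \mathbb E\Big[V(\widehat d)-\min_{d\in\mathscr C}V(d)\Big].$$

The outer supremum is over $M$, the costs, the loss and $\mathscr C$. The infimum is over possibly randomized learners with output in $\mathscr C$. The inner supremum is over the law of $Z$, the propensities $\pi$, and models $\widehat\pi$ with error at most $\eta$.

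Throughout, $C$ denotes an absolute constant and $C_p$ a constant depending only on $p$. We write

$$\lambda=\frac{1-p}{p},\qquad q=r-1,\qquad h=r+\log n+\frac2p .$$

## 3. Method

The method first makes the missingness uninformative. It then runs the policy with missing results treated as normal, so that some abnormal results are overlooked. Finally, it measures the effect of overlooking additional ones and extrapolates back to overlooking none.

### 3.1 Step 1: Thinning the records

With independent uniform variables $U_j$ on $[0,1]$, put

$$B_j=S_j\,\mathbb I\{U_j\le p/\widehat\pi_j(H_j)\}.$$

Keep only the results with $B_j=1$.

**Proposition 1** *If $\widehat\pi=\pi$, then $B_1,\dots,B_M$ are independent Bernoulli$(p)$ variables, independent of $Z$. If $\widehat\pi$ has error at most $\eta$, the law of $(Z,B)$ is within $\eta$ of this ideal law in total variation.*

### 3.2 Step 2: Replaying the policy

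Fix a policy, a vector $s\in\{0,1\}^M$ and a binary sequence $\xi=(\xi_1,\xi_2,\dots)$. A *replay* walks down the tree. At a node $v$ that orders test $j$, it acts as follows.

1. If $s_j=0$, or if $s_j=1$ and $X_j\in\mathcal N_v$, it moves to the reference child.
2. Otherwise, suppose that this is the $i$-th available abnormal result met so far. If $\xi_i=1$, it follows the result. If $\xi_i=0$, it ignores the result and moves to the reference child.

Let $e(Z,s,\xi)$ be the combined loss at the leaf reached. The loss $e(Z,B,\xi)$ can be computed from a thinned record.

For $k\ge q$, let $\xi^{(k)}$ have ones at position $k+1$ and on a uniformly random $q$-element subset of $\{1,\dots,k\}$, and zeros elsewhere. With $B$ following its ideal law, define

$$\ell_k=\mathbb E\,e(Z,\mathbf 1,\xi^{(k)}),\qquad b_k=\mathbb E\,e(Z,B,\xi^{(k)}).$$

The sequence $\xi^{(q)}$ starts with $r$ ones, so $\ell_q=V(d)$. Each $b_k$ is estimated by a sample mean $\widehat b_k$ of numbers in $[0,1]$.

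**Proposition 2 (Replay identity)** *For every policy of rank at most $r$ and every $j\ge q$,*

$$b_j=(T\ell)_j:=\sum_{k\ge j}T_{jk}\ell_k,\qquad T_{jk}=\binom kj p^{j+1}(1-p)^{k-j}.\tag{1}$$

The matrix $T$ depends only on $p$. Its entry $T_{jk}$ is the probability that success number $j+1$ in Bernoulli$(p)$ trials occurs at trial $k+1$, so its rows sum to one. The same matrix describes the mean output of a deletion channel (Nazarov and Peres, 2017).

### 3.3 Step 3: Estimating the value

Let $J=\lceil h^2\rceil$ and $J'=\lceil 8J/p\rceil$. Solve the linear program

$$\widehat\ell\in\arg\min\Big\{\max_{q\le j\le J}|(Ta)_j-\widehat b_j|\ :\ 0\le a_k\le1,\ \ a_k=0\text{ for }k\ge J'\Big\},\tag{2}$$

and set $\widehat V(d)=\widehat\ell_q$. The size of this program does not depend on $M$.

### 3.4 Summary of the method

**Algorithm 1: Policy learning by replay**

> **Input:** the records, $\widehat\pi$, $p$, $r$ and the class $\mathscr C$.
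>
> **Step 1:** Thin each record.
>
> **Step 2:** For each $d\in\mathscr C$ and $q\le j\le J$, average $e(Z,B,\xi^{(j)})$ over the records, drawing $\xi^{(j)}$ independently for each record.
>
> **Step 3:** Compute $\widehat V(d)$ from (2).
>
> **Output:** a minimizer $\widehat d$ of $\widehat V$ over $\mathscr C$.

## 4. Theoretical Results

Assumptions 1–3 hold throughout. For $\delta>0$, define

$$\Psi_r(\delta)=\inf_{0\le\sigma<1,\ \sigma\le\lambda}\ \delta^{\sigma/\lambda}\Big(\frac{1+\sigma}{1-\sigma}\Big)^r .$$

This function is at most one and is nondecreasing in $r$ and $\delta$. It is concave in $\delta$, being an infimum of concave functions. It also satisfies $\Psi_r(a\delta)\le a\Psi_r(\delta)$ for $a\ge1$.

### 4.1 Regret of the replay method

**Theorem 3 (Upper bound)** *Let $\delta=\sqrt{D/n}+\eta$. For every $M$, Algorithm 1 satisfies*

$$\mathbb E\Big[V(\widehat d)-\min_{d\in\mathscr C}V(d)\Big]\le 2\,\mathbb E\max_{d\in\mathscr C}|\widehat V(d)-V(d)|\le Ch\sqrt{\log h}\ \Psi_{r-1}(\delta).$$

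*If $p>1/2$, a linear combination of the replay means also gives $\mathcal R(n,D,r,\eta)\le2(2p-1)^{-r}\delta$.*

The theorem extends to the unrestricted optimal policy $d^*$, provided that $d^*$ seldom keeps testing after many positive results.

**Corollary 4** *Suppose that the tests are binary, there is no baseline information, and a prediction is specified for every possible set of results. Let $\mathscr C$ consist of all policies that stop no later than the $r$-th positive result. With $D=\lceil2(M+1)^r\log_2(M+1)\rceil$,*

$$\mathbb E V(\widehat d)-V(d^*)\le\mathbb P\big(d^*\text{ orders a test after its }r\text{-th positive result}\big)+Ch\sqrt{\log h}\ \Psi_{r-1}\big(\sqrt{D/n}+\eta\big).$$

For fixed $r$ and $p$ and known propensities, a number of records polynomial in $M$ and $1/\varepsilon$ makes the last term at most $\varepsilon$.

### 4.2 The minimax regret

**Theorem 5 (Minimax regret)** *For all $r\ge1$, $1\le D\le n$ and $0\le\eta\le1$,*

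$$\frac{1}{C_ph^{2}}\,\Psi_r\big(\sqrt{D/n}+\eta\big)\ \le\ \mathcal R(n,D,r,\eta)\ \le\ Ch^{2}\,\Psi_r\big(\sqrt{D/n}+\eta\big).$$

*For $\eta=0$, the lower bound holds for every $M\ge\max\{1,\log^2n\}$, with $\pi_j\equiv p$ and pre-specified predictors. In that case $\mathscr C$ contains the optimal policy for these predictors, and the bound also holds for learners that may output any testing policy.*

With $\delta=\sqrt{D/n}+\eta$, the formula has three notable regimes.

| Regime | $\Psi_r(\delta)$ |
|---|---|
| $\log(1/\delta)\le2\lambda r$ | $1$ |
| $p>1/2$ and $\log(1/\delta)\ge2\lambda r/(1-\lambda^2)$ | $(2p-1)^{-r}\,\delta$ |
| $p\le1/2$, $r$ fixed and $\delta\to0$ | of order $\delta^{p/(1-p)}\log^r(1/\delta)$ |

With known propensities and fixed rank, the regret has the parametric order when $p>1/2$. For smaller $p$ it still decreases polynomially in $n$. The theorem also shows that error in the ordering model is amplified in the same way as sampling error, whatever method is used.

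### 4.3 A sharp threshold

**Theorem 6 (Threshold)** *Fix $p$ and let $\eta=0$. Let $r\to\infty$, with $D\le n$, $\log n=O(r)$ and $r^{-1}\log(n/D)\to\kappa$.*

1. *If $\kappa>4\lambda$, then $\mathcal R\to0$ exponentially in $r$, as does the estimation error in Theorem 3.*
2. *If $\kappa<4\lambda$, then $\liminf\mathcal R\ge1/4$. When $D=1$, there is moreover a policy of rank at most $r$ whose value has minimax mean absolute error $1/2-o(1)$.*

*Part 2 holds for any sequence of $M$ with $M/r\to\infty$.*

The constant estimate $1/2$ has error at most $1/2$. Below the threshold, the records are therefore asymptotically useless for evaluating that policy in the worst case.

## 5. Conclusion

In the sequential lab test problem, a policy may order any number of tests without an exponential loss of information. The exponential cost comes from the abnormal results that it acts on. At the threshold, each of these multiplies the required sample size by $e^{4(1-p)/p}$.

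The results have the following limits.

- The lower bounds are worst-case statements for many tests. A particular policy of high rank may be easier, and importance weighting can be better when $M$ is small.
- A low-rank policy treats all results within a reference set alike. Policies that use every continuous result in full, as those of Zhou et al. (2026) may, have rank equal to their depth.
- The records must follow a fixed order of tests, with uniform positivity.
- The quantities $D$ and $\eta$ may grow with $M$. A model for the patients could reduce the effect of $\eta$.
- Evaluating one policy is computationally efficient, but we make no such claim for the search over $\mathscr C$. We also do not determine the exact power of $h$.

## References

J. R. Choudhury, K. A. Verchand, R. J. Samworth, and A. Pananjady. Assumption-lean logistic regression with missing covariates. *arXiv:2610.07292*, 2026.

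A. Cornelissen, N. S. Mande, and S. Patro. Improved quantum query upper bounds based on classical decision trees. In *FSTTCS*, 2022.

A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. arXiv preprint, 2017.

Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction access. In *ITCS*, 2012.

A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82(3):231–246, 1989.

S. Jana, Y. Polyanskiy, and Y. Wu. Extrapolating the profile of a finite population. In *COLT*, 2020. arXiv:2005.10561.

N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. In *ICML*, 2016.

Y. Kou, Y. Wang, and R. Meka. Learning with erasures. *arXiv:2612.39885*, 2027.

D. Liu, D. Zhou, and T. Cai. Optimizing the cost-benefit of diagnostic tests in clinical decision-making. Manuscript.

L. Liu, Z. Shahn, J. M. Robins, and A. Rotnitzky. Efficient estimation of optimal regimes under a no direct effect assumption. *Journal of the American Statistical Association*, 116(533):224–239, 2021.

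A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In *STOC*, 2017.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017. arXiv:1702.05574.

J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319, 1997.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 1939.

H. von Kleist, A. Zamanian, I. Shpitser, and N. Ahmidi. Evaluation of active feature acquisition methods for time-varying feature settings. *arXiv:2312.01530*, 2023.

D. Zhou, Y. Zhang, D. Jin, Y. Zheng, L. Tian, and T. Cai. Cost-optimal sequential testing via doubly robust Q-learning. *arXiv:2604.11165*, 2026.

## A. Supplementary materials

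### A.1 Proof of Propositions in Section 3

**Proof of Proposition 1.** If $\widehat\pi=\pi$, then

$$\mathbb P(B_j=1\mid Z,S_1,U_1,\dots,S_{j-1},U_{j-1})=\pi_j(H_j)\cdot\frac p{\pi_j(H_j)}=p.$$

The conditioning variables determine $B_1,\dots,B_{j-1}$, which proves the first claim.

In general, the thinning based on $\widehat\pi$ would produce the ideal law if $S$ were generated by $\widehat\pi$. Applying the same random map to two laws cannot increase their total variation distance. ∎

**Proof of Proposition 2.** Once a replay has followed $r$ abnormal results, it can meet no further one, since the tree would otherwise have a path with $r+1$. Hence $e$ depends on $\xi$ only up to the $r$-th one of $\xi$.

Let $\xi^\theta$ be an i.i.d. Bernoulli$(\theta)$ sequence, with $0<\theta<1$. Its $r$-th one is at position $k+1$ with probability

$$w_k(\theta)=\binom kq\theta^r(1-\theta)^{k-q}.$$

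Given this event, its first $k+1$ entries are distributed as those of $\xi^{(k)}$. Therefore

$$\mathbb E\,e(Z,\mathbf 1,\xi^\theta)=\sum_{k\ge q}w_k(\theta)\ell_k,\qquad \mathbb E\,e(Z,B,\xi^\theta)=\sum_{j\ge q}w_j(\theta)b_j.$$

Now condition on $Z$. A replay visits each test at most once and uses each entry of $\xi$ at most once. At a node whose true result is abnormal, the replay with $(B,\xi^\theta)$ thus follows the result with probability $p\theta$, independently of its past. The replay with $(\mathbf 1,\xi^{p\theta})$ does the same. At all other nodes, both move to the reference child. Their leaves have the same law, so

$$\sum_{j\ge q}w_j(\theta)b_j=\sum_{k\ge q}w_k(p\theta)\ell_k.\tag{3}$$

Since $\binom jq\binom kj=\binom kq\binom{k-q}{j-q}$, the binomial theorem gives the polynomial identity

$$\sum_{j=q}^kw_j(\theta)T_{jk}=\binom kq(p\theta)^r\big(p(1-\theta)+1-p\big)^{k-q}=w_k(p\theta).\tag{4}$$

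By (3) and (4), the power series $\sum_{j\ge q}\binom jq\big(b_j-(T\ell)_j\big)(1-\theta)^{j-q}$ vanishes for $0<\theta<1$. All its coefficients are therefore zero. ∎

### A.2 Proof of the upper bound

We first show that (1) can be inverted stably, although its rows $j<q$ are unavailable.

**Lemma 7 (Stability)** *Let $\delta\ge1/n$. Suppose that $|a_k|\le1$ for $k\ge q$, and that $|(Ta)_j|\le\delta$ for $q\le j\le J$. Then $|a_q|\le41h\,\Psi_q(\delta)$.*

**Proof.** We may assume $\delta\le1$, since otherwise $\Psi_q(\delta)=1$. The matrix $T$ is triangular with positive diagonal. We can therefore choose $a_{q-1},\dots,a_0$ in turn so that $(Ta)_j=0$ for all $j<q$. This leaves the rows $j\ge q$ unchanged. Put

$$\bar a=\max\{1,|a_0|,\dots,|a_{q-1}|\},\qquad A(z)=\sum_{k\ge0}a_kz^k,\qquad\rho=1-1/h.$$

We do not yet have a bound on $\bar a$. Clearly $|A(z)|\le\bar ah$ for $|z|\le\rho$.

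For $|w|<1$, absolute convergence gives

$$pA(1-p+pw)=\sum_{j\ge0}(Ta)_jw^j.$$

These coefficients are at most $\delta$ in absolute value for $j\le J$, and at most one afterwards. Let $\rho'=1-1/(ph)$, so that $(\rho')^{J}\le e^{-h}\le\delta$. Taking $|w|\le\rho'$, we obtain

$$|A(z)|\le\frac{2\delta}{p(1-\rho')}=2\delta h\qquad\text{for }|z-(1-p)|\le p-1/h.\tag{5}$$

For $\sigma\ge0$, the map $s\mapsto\rho(s-1)/(s+1)$ sends the line $\operatorname{Re}s=\sigma$, together with infinity, onto the circle with diameter

$$\Big[\rho\,\frac{\sigma-1}{\sigma+1},\ \rho\Big].$$

For $\sigma=0$, this is the circle $|z|=\rho$. For $\sigma=\lambda':=(1-p)/(p-1/h)>\lambda$, it is the boundary of the disc in (5).

Fix $0\le\sigma<1$ with $\sigma\le\lambda$. By Hadamard's three-lines theorem, $|A|\le\bar ah(2\delta)^{\sigma/\lambda'}$ on the circle corresponding to $\sigma$. Since $\sigma/(1-p)\le\min\{1/(1-p),1/p\}\le2$,

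$$\frac\sigma{\lambda'}=\frac\sigma\lambda-\frac{\sigma}{h(1-p)}\ge\frac\sigma\lambda-\frac2h.$$

Also $\log(1/\delta)\le h$. The bound on that circle is thus at most $2e^2\bar ah\,\delta^{\sigma/\lambda}$.

The circle encloses the disc $|z|\le\rho(1-\sigma)/(1+\sigma)$. By the maximum principle, Cauchy's estimate and the inequality $\rho^{-q}\le e$,

$$|a_k|\le2e^3\,\bar a\,h\,\delta^{\sigma/\lambda}\Big(\frac{1+\sigma}{1-\sigma}\Big)^q\qquad(0\le k\le q).$$

Taking the infimum over $\sigma$ gives $\max_{k\le q}|a_k|\le\alpha\bar a$, where $\alpha=41h\Psi_q(\delta)$.

If $\alpha\ge1$, the lemma follows from $|a_q|\le1$. If $\alpha<1$, then $\bar a>1$ would imply $\bar a\le\alpha\bar a$, which is impossible. Hence $\bar a=1$ and $|a_q|\le\alpha$. ∎

**Proof of Theorem 3.** The first inequality holds because $\widehat d$ minimizes $\widehat V$.

Let $\delta_n$ be the maximum of $|\widehat b_j-b_j|$ over $d\in\mathscr C$ and $q\le j\le J$. By Proposition 1, each $\widehat b_j$ has bias at most $\eta$. Hoeffding's maximal inequality then gives

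$$\mathbb E\delta_n\le\eta+\sqrt{\frac{\log(2^{D+1}(J+1))}{2n}}\le C\sqrt{\log h}\ \delta.$$

Setting $\ell_k=0$ for $k\ge J'$ makes $\ell$ feasible in (2). By Chernoff's bound, this changes each $(T\ell)_j$ with $j\le J$ by at most

$$\mathbb P\big(\mathrm{Bin}(J',p)\le J\big)\le e^{-J'p/8}\le1/n.$$

Consequently $|(T(\widehat\ell-\ell))_j|\le2\delta_n+1/n$ for $q\le j\le J$. Lemma 7, applied to $\widehat\ell-\ell$, yields

$$\max_{d\in\mathscr C}|\widehat V(d)-V(d)|\le41h\,\Psi_q(2\delta_n+1/n).$$

Jensen's inequality and the scaling property of $\Psi_q$ prove the second inequality.

Now let $p>1/2$, so that $\lambda<1$. Then

$$\sum_{j\ge q}|w_j(1/p)|=p^{-r}(1-\lambda)^{-r}=(2p-1)^{-r}.$$

By (1), Fubini's theorem and (4) at $\theta=1/p$,

$$\sum_{j\ge q}w_j(1/p)\,b_j=\sum_{k\ge q}w_k(1)\ell_k=V(d).$$

The estimator $\sum_jw_j(1/p)\widehat b_j$ is a mean of independent variables in an interval of length $(2p-1)^{-r}$. Its bias is at most $\eta$ times this length. Minimizing it over $\mathscr C$ gives expected regret at most

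$$2(2p-1)^{-r}\Big(\eta+\sqrt{\frac{(D+1)\log2}{2n}}\Big)\le2(2p-1)^{-r}\delta.\qquad∎$$

**Proof of Corollary 4.** Stopping $d^*$ at its $r$-th positive result gives a member of $\mathscr C$. Its loss differs from that of $d^*$ only on the stated event, and by at most one.

It remains to count $\mathscr C$. In a given policy, an internal node is determined by its test and by the set of fewer than $r$ earlier positive tests. There are thus at most $M(M+1)^{r-1}$ internal nodes, and at most $2(M+1)^r$ nodes in all. Listing their actions in preorder is a prefix-free code on $M+1$ symbols. Hence $|\mathscr C|\le2^D$, and Theorem 3 applies. ∎

### A.3 A family of hard problems

Let $L_k$ be the Laguerre polynomials, and put $\phi_k(t)=e^{-t}L_k(2t)$ for $t\ge0$. We use three classical facts (Szegő, 1939, (7.21.3), (5.1.9) and (5.1.10)):

$$|\phi_k(t)|\le1,\qquad\sum_{k\ge0}\phi_k(t)z^k=\frac1{1-z}\exp\Big(t-\frac{2t}{1-z}\Big)\quad(|z|<1),\tag{6}$$

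$$(k+1)L_{k+1}(x)=(2k+1-x)L_k(x)-kL_{k-1}(x).\tag{7}$$

Fix $t\ge0$, $\rho\in(0,1)$ and $a,\gamma>0$, and define

$$g_k=(1-\rho)\rho^k,\qquad\nu_k=a\,g_k\phi_k(t),\qquad G=\sum_{k<r}|\nu_k|.$$

Let $\mu$ be a probability vector with $\mu_k\ge\max\{|\nu_k|,\gamma g_k\}$ for all $k$.

*The patients.* Let $\omega\in\{\pm1\}^D$, and let $X_0$ be uniform on $\{1,\dots,D\}$. Given $X_0=i$, draw a number $K$ of findings and an outcome $Y\in\{\pm1\}$ with

$$\mathbb P(K=k,\,Y=y\mid X_0=i)=\tfrac12(\mu_k+\omega_iy\nu_k).$$

Assign each finding to an independent, uniformly chosen test. Let $X_j$ be the number of findings assigned to test $j$.

*The predictors.* The prediction is $m=\operatorname{sign}(\nu_K)$ if all $M$ tests were performed and $K<r$. Otherwise it is $m=0$. The loss is $(1-Ym)/2$, and the costs are zero. (Any costs with total at most $1/2$ can be included by halving the loss and adding to it the cost of the omitted tests. This halves every regret.)

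*The policies.* The policy $d^{\rm stop}$ orders nothing. The policy $d^{\rm run}$ orders the tests in turn until it has seen at least $r$ findings or no test remains. With reference sets $\{0\}$, it has rank at most $r$. The class $\mathscr C$ consists of the $2^D$ ways to choose one of these two policies in each stratum.

Any testing policy has value $(1-\omega_if_iG)/2$ in stratum $i$, where $f_i\in[0,1]$ is defined by

$$f_iG=\sum_{k<r}|\nu_k|\ \mathbb P(\text{the policy orders all tests}\mid K=k,X_0=i).$$

The number $f_i$ does not depend on $\omega$. It equals one for $d^{\rm run}$ and zero for $d^{\rm stop}$. Thus $\mathscr C$ contains an optimal policy.

**Lemma 8** *(a) Suppose that $S$ is independent of $Z$, and let $\bar S=M^{-1}\sum_jS_j$. Given $X_0=i$, a record has density $1+\omega_iY\zeta$ with respect to a law that is free of $\omega$ and under which $Y$ is an independent fair sign. Here $\zeta\in[-1,1]$ is a function of $S$ and the recorded results, and*

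$$|\zeta|\le\frac a\gamma\exp\Big(-\lambda t+\frac{t(1-\rho+\bar S-p)}{p^2}\Big).\tag{8}$$

*(b) Suppose that $\pi_j\equiv p$, and put*

$$\chi=\frac a\gamma\exp\Big(-\lambda t+\frac{t(1-\rho)}{p^2}+\frac{t^2}{4p^4M}\Big).$$

*Every learner has expected regret at least $\frac G4(1-\chi\sqrt{2n/D})$ for some $\omega$. If $D=1$, every estimator of $V(d^{\rm run})$ has mean absolute error at least $\frac G2(1-\chi\sqrt{2n})$ for some $\omega$.*

**Proof.** (a) Given $S$ and $K$, the number $K'$ of recorded findings is $\mathrm{Bin}(K,\bar S)$. Given $S$ and $K'$, their positions are independent and uniform over the performed tests, whatever $K$, $Y$ and $\omega$ are.

For a summable sequence $v$, write

$$v'_j=\sum_{k\ge j}v_k\binom kj\bar S^j(1-\bar S)^{k-j}.$$

Take as reference the law obtained by setting $\omega_i=0$. The density then has the stated form, with $\zeta=\nu'_{K'}/\mu'_{K'}$.

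The generating function of $v'$ at $w$ equals that of $v$ at $z=1-\bar S+\bar Sw$. Put $\beta=1-\rho+\rho\bar S$ and $\tilde\rho=\rho\bar S/\beta$. Then $1-\rho z=\beta(1-\tilde\rho w)$ and $1-\rho=\beta(1-\tilde\rho)$. Substituting into (6) gives

$$g'_j=(1-\tilde\rho)\tilde\rho^{\,j},\qquad\nu'_j=a\,e^{t-t/\beta}g'_j\,\phi_j(t/\beta).$$

Since $\mu'\ge\gamma g'$ and $|\phi_j|\le1$, we have $|\zeta|\le(a/\gamma)e^{t-t/\beta}$. By convexity, $1/\beta\ge1/p-(\beta-p)/p^2$. Together with $\beta\le1-\rho+\bar S$, this proves (8).

(b) By (8) and Hoeffding's lemma for $\bar S$, we have $\mathbb E\zeta^2\le\chi^2$. Consider two vectors $\omega$ that differ in one coordinate. The Hellinger affinity of the corresponding laws of one record is

$$\mathcal A=1-\frac1D+\frac1D\,\mathbb E\sqrt{1-\zeta^2}\ \ge\ 1-\frac{\chi^2}D.$$

The laws of the two samples are therefore at total variation distance at most $\sqrt{1-\mathcal A^{2n}}\le\chi\sqrt{2n/D}$.

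The regret of a policy equals

$$\frac G{2D}\sum_{i=1}^D\big[(1-f_i)\,\mathbb I(\omega_i=1)+f_i\,\mathbb I(\omega_i=-1)\big].$$

For uniformly random $\omega$, each summand has expectation at least $(1-\chi\sqrt{2n/D})/2$. This proves the regret bound. For $D=1$, the two possible values of $V(d^{\rm run})$ differ by $G$, and the same two-point argument gives the last claim. ∎

The next lemma shows that the Laguerre functions attain $\Psi_r$.

**Lemma 9** *For $0<\delta\le1$, there is a $t\in[0,\lambda^{-1}\log(1/\delta)]$ such that*

$$\delta e^{\lambda t}\max_{k<r}|\phi_k(t)|\ \ge\ \frac{\Psi_r(\delta)}{e(1+2t)}.$$

**Proof.** For $\delta=1$, take $t=0$. Suppose that $\delta<1$. For real $x,t>0$, define

$$\Phi_x(t)=\inf_{0\le\sigma<1}e^{-\sigma t}\Big(\frac{1+\sigma}{1-\sigma}\Big)^x.$$

The infimum is attained at $\sigma(x,t)=\sqrt{(1-2x/t)_+}$.

Let $t_0=\lambda^{-1}\log(1/\delta)$. If $\sigma(r,t_0)\le\lambda$, take $t=t_0$. Otherwise $\lambda<1$, and we take $t=2r/(1-\lambda^2)<t_0$, for which $\sigma(r,t)=\lambda$. In both cases,

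$$\delta e^{\lambda t}\Phi_r(t)\ge\Psi_r(\delta).\tag{9}$$

With $t$ now fixed, put $u(x)=(1+\sigma(x,t))/(1-\sigma(x,t))$. This function is nonincreasing and equals one for $x\ge t/2$. For $x\le t/2$, it satisfies

$$u(x)+\frac1{u(x)}+2=\frac{2t}x.\tag{10}$$

Differentiation gives $\partial_x\log\Phi_x(t)=\log u(x)$, and $\Phi_x(t)\to e^{-t}$ as $x\to0$. Let $k=\min\{r-1,\lfloor t/2\rfloor\}$. Since $u(x)\le(1+2t)/x$ on $(0,1]$,

$$\Phi_r(t)=e^{-t}\exp\int_0^{k+1}\log u(x)\,dx\ \le\ e(1+2t)\,e^{-t}\prod_{i=1}^ku(i).\tag{11}$$

We claim that $R_i=-L_i(2t)/L_{i-1}(2t)$ is defined and satisfies $R_i\ge u(i)$ for $1\le i\le k$. First, $R_1=2t-1\ge u(1)$ by (10). If $R_i\ge u(i)$ and $i<k$, then (7) and (10) give

$$R_{i+1}=\frac{2t-2i-1}{i+1}-\frac{i}{(i+1)R_i}\ \ge\ \frac{2t}{i+1}-2-\frac1{u(i+1)}=u(i+1).$$

Hence $|\phi_k(t)|\ge e^{-t}\prod_{i=1}^ku(i)$. Combining this with (9) and (11) proves the lemma. ∎

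### A.4 Proof of the minimax regret

**Proof of Theorem 5.** The upper bound follows from Theorem 3. Since

$$\Psi_r\big(\sqrt{D/n}+\eta\big)\le2\,\Psi_r\big(\max\{\sqrt{D/n},\eta\}\big),$$

we can treat the two sources of error separately. In both parts, take $\mu=g$, $\gamma=1$, $\rho=1-1/h$ and $a\le1$. These choices are allowed by (6), and they give

$$G\ge\frac a{eh}\max_{k<r}|\phi_k(t)|.\tag{12}$$

*Part 1: sampling error.* Let $\widehat\pi_j=\pi_j\equiv p$ and $\delta=\sqrt{D/n}$. Take $t$ from Lemma 9, so that $t\le(\log n)/(2\lambda)$. For $M\ge\log^2n$, we have $\chi\le C_1ae^{-\lambda t}$, where $C_1\ge1$ depends only on $p$.

Choose $a=\delta e^{\lambda t}/(3C_1)\le1$. Then $\chi\sqrt{2n/D}<1/2$. By Lemma 8(b), (12) and Lemma 9, every learner has worst-case regret at least

$$\frac G8\ge\frac{\Psi_r(\delta)}{C_ph^2}.$$

This also proves the assertions about $\eta=0$.

*Part 2: error in the ordering model.* We may assume $\eta\ge\sqrt{D/n}\ge n^{-1/2}$. Put

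$$\varepsilon=\frac{(1-p)\eta}8,\qquad p'=p\,\frac{1+\varepsilon}{1-\varepsilon}\le p+3\varepsilon,\qquad\widehat\pi_j\equiv p'.$$

We use the class $\{d^{\rm run},d^{\rm stop}\}$, and write $m$ for the prediction made by $d^{\rm run}$. We first allow the ordering decisions to depend on unrecorded variables. Assumption 1 is restored at the end.

Call a law $Q$ of $(Y,X_1,\dots,X_M,S)$ *admissible* if it has a density with values in $[1/(1+\varepsilon),1/(1-\varepsilon)]$ with respect to a base law under which the $S_j$ are i.i.d. Bernoulli$(p')$ and independent of the rest. Conditional probabilities under the two laws differ by a factor of at most $(1+\varepsilon)/(1-\varepsilon)$. Writing $X=(X_1,\dots,X_M)$, it follows that

$$Q(S_j=1\mid Y,X,S_1,\dots,S_{j-1})\ge p,\qquad \mathrm{TV}\big(Q(S\in\cdot\mid Y,X),\ \mathrm{Ber}(p')^{\otimes M}\big)\le2\varepsilon\le\eta.\tag{13}$$

We construct admissible laws $Q_\omega$, for $\omega=\pm1$, whose records are arbitrarily close in total variation and which satisfy

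$$\omega\,\mathbb E_{Q_\omega}[Ym]\ge\Gamma\qquad\text{for some }\Gamma\ge\frac{\Psi_r(\eta)}{C_ph^2}.\tag{14}$$

As base law, take the family of Section A.3 with one stratum and independent Bernoulli$(p')$ orders. Choose $t$ from Lemma 9 with $\delta=\varepsilon$. Then $t\le C_ph$ and $t\varepsilon\le1/\lambda$. On the event $E=\{\bar S\le p+4\varepsilon\}$, (8) gives $|\zeta|\le C_2ae^{-\lambda t}$, where $C_2\ge1$ depends only on $p$. Set $a=\varepsilon e^{\lambda t}/C_2\le1$. Then $|\zeta|\le\varepsilon$ on $E$. By (12), Lemma 9 and the scaling property of $\Psi_r$,

$$G\ge\frac{\Psi_r(\eta)}{C_ph^2}.$$

Suppose first that $G\ge4\varepsilon$. Define $Q_\omega$ by multiplying the base law by $1/(1+\omega Y\zeta\,\mathbb I_E)$. By Lemma 8(a), the density of the record becomes $1+\omega Y\zeta\,\mathbb I_{E^c}$. This integrates to one, so $Q_\omega$ is an admissible probability law. The two record laws differ only on $E^c$, whose probability tends to zero as $M\to\infty$. The multiplier is within $2\varepsilon$ of one, so (14) holds with $\Gamma=G-2\varepsilon\ge G/2$.

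If $G<4\varepsilon$, use instead a single test with $X_1\in\{0,r\}$, so that $m=\mathbb I(X_1=0)$. Put $\zeta_0=(-1)^{X_1/r}\varepsilon$, and give $(Y,X_1)$ the base probabilities $(1+\omega Y\zeta_0)/4$. Multiply the base law by $1/(1+\omega Y\zeta_0S_1)$. The result is an admissible probability law whose record does not depend on $\omega$. It satisfies

$$\omega\,\mathbb E_{Q_\omega}[Ym]=\frac{(1-p')\varepsilon}2\ge\frac{(1-p)G}{16},$$

so (14) holds in this case too.

To restore Assumption 1, we use the device of Robins and Ritov (1997). Let $X_0$ be uniform on $\{1,\dots,N\}$. Attach to each of its values an independent draw of $(Y,X)$ from $Q_\omega$, unknown to the learner. Generate $S$ from $Q_\omega(\,\cdot\mid Y,X)$.

For every realization of these draws, $Z$ is a function of $X_0$, so Assumption 1 holds. By (13), Assumption 2 holds and $\widehat\pi$ has error at most $\eta$. Except with probability at most $n^2/N$, the $n$ sampled values of $X_0$ are distinct. Averaged over the draws, the records are then i.i.d. records from $Q_\omega$, with labels $X_0$ that carry no information.

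Taking $N$ large, and $M$ large in the first case, we can therefore make every learner choose the wrong policy with probability at least $1/2-o(1)$ for uniformly random $\omega$. By (14) and the law of large numbers, the wrong choice costs at least $\Gamma/2-o(1)$, with probability tending to one. Hence $\mathcal R\ge\Gamma/4$. ∎

### A.5 Proof of the threshold

**Proof of Theorem 6.** Here $h=O(r)$. For each fixed $\sigma$ allowed in the definition of $\Psi_r$,

$$\frac1r\log\Psi_r\big(\sqrt{D/n}\big)\le-\frac{\kappa\sigma}{2\lambda}+\log\frac{1+\sigma}{1-\sigma}+o(1).$$

If $\kappa>4\lambda$, the limit of the right side is negative for small $\sigma>0$. Part 1 follows from Theorem 3.

Suppose that $\kappa<4\lambda$. Choose $\tau\in(\kappa/(2\lambda),2)$, and set

$$t=\tau r,\qquad\rho=1-r^{-1/2},\qquad\gamma=1/r,\qquad W=\sum_{k\ge0}g_k|\phi_k(t)|.$$

Evaluate (6) at $z=-\rho$, and use the inequality $\log(1/\rho)\ge2(1-\rho)/(1+\rho)$. This gives

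$$W\ge\frac{1-\rho}{1+\rho}\exp\Big(-t\,\frac{1-\rho}{1+\rho}\Big)\ge\frac{\rho^{t/2}}{2\sqrt r}=e^{-O(\sqrt r)}.$$

Take $a=(1-\gamma)/W$ and $\mu_k=|\nu_k|+\gamma g_k$. Then $\mu$ is a probability vector that meets the conditions of Section A.3. Since $\sum_{k\ge r}g_k|\phi_k(t)|\le\rho^r$ and $\tau<2$,

$$G\ge(1-\gamma)\Big(1-\frac{\rho^r}W\Big)\ge(1-\gamma)\Big(1-2\sqrt r\,\rho^{(1-\tau/2)r}\Big)\longrightarrow1.$$

Moreover, $a/\gamma=e^{O(\sqrt r)}$ and $t(1-\rho)=O(\sqrt r)$. If $M/r\to\infty$, then $t^2/M=o(r)$ as well. Hence

$$\chi\sqrt{2n/D}\le\exp\big((\kappa/2-\lambda\tau+o(1))\,r\big)\longrightarrow0.$$

Lemma 8(b) now gives regret at least $1/4-o(1)$ and, for $D=1$, mean absolute error at least $1/2-o(1)$. ∎
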